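# Spin-glass threshold and sharp lower bound for time correlation functions in random quantum systems

Claude

*Autonomous unpublished manuscript*

*Abstract:* Rare fluctuations of the two-time correlation function $C(t)$ are studied in an individual quantum system with $N\to\infty$ levels, whose Hamiltonian and coupling operator are independent GOE, GUE, or GSE matrices of Dyson index $\nu$. If the ratio of the bandwidth to the temperature is $o(N^{-1/4})$, which includes infinite temperature, the infimum over all times of ${\rm Re}\,C(t)/C(0)$ is proved to be asymptotic in probability to $-e_*\sqrt{2/(\nu N)}$. Here $e_*\in[\pi/2,\sqrt\pi]$ is the ground-state constant of the Sherrington-Kirkpatrick spin glass with planar spins. In the same regime and for $0<x<e_*$, the fraction of time spent below $-x\sqrt{2/(\nu N)}$ is ${\rm e}^{-N\Gamma(x)+o(N)}$, and this value is first reached at time ${\rm e}^{N\Gamma(x)+o(N)}$. The function $\Gamma$ derives from the Parisi formula and takes the Gaussian value $x^2/2$ if and only if $x\le1$. When the ratio is of order $N^{-1/4}$, the temperature generates a ferromagnetic coupling $\eta$. The fraction of time then obeys the Gaussian law for $x<\min(1,1/\eta)$. Just beyond this threshold, it is exponentially smaller than the Gaussian prediction if $\eta<1$ and exponentially larger if $\eta>1$.

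## I. INTRODUCTION

An isolated quantum system with finitely many levels never comes to rest. Its time correlation functions are almost periodic. After their initial decay, they fluctuate about a plateau and sooner or later make large excursions. The size and frequency of these excursions limit the accuracy with which an ensemble average can describe a single system.

Jain and Gaspard [1] considered the distribution of these fluctuations for a random Hamiltonian and an independent random coupling operator, and found that its shape changes with the temperature. At infinite temperature, they obtained an exponential tail at positive values by replacing the squared matrix elements of the coupling with their mean. The resulting expression is positive at all times. It leaves open how negative the correlation function can become, how often, and how soon.

Several related results are available. The noise due to the matrix elements is analysed in Refs. [2,3]. Concentration bounds for expectation values and fidelities are proved in Ref. [4], and recurrence times of states are bounded in Ref. [5]. The closest work is that of Cao and Kurchan [6], who regard the dynamical phases as classical spins and the correlation function as their energy. They argue that rare positive fluctuations come from ferromagnetic configurations and rare negative ones from the disorder in the couplings, with $\sqrt N\,C(t)/C(0)$ in the role of an energy density. They propose a large-deviation form on this basis and study it numerically. This picture is theirs, and we know of no proof of it.

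Here we prove the large-deviation law of the negative fluctuations for the three Gaussian ensembles near infinite temperature. We identify its rate function, the point where it ceases to be Gaussian, and the sharp lower bound where it ends. We show that the same function gives the first-passage time of an individual system. We also find the temperature scale on which the law changes. The main external input is Panchenko's Parisi formula for vector spins [7].

Section II defines the systems and reduces the problem to a spin glass, whose properties are given in Sec. III. The infinite-temperature regime is treated in Sec. IV and the crossover with temperature in Sec. V. Section VI concludes. The longer proofs are in the appendices.

*Notations.* We set $\hbar=1$. Limits are taken as $N\to\infty$, in probability for random quantities. "With high probability" (w.h.p.) means with probability tending to one. $K$ denotes a constant independent of $N$, which may change from line to line. $I_0$ and $I_1$ are modified Bessel functions.

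## II. RANDOM QUANTUM SYSTEMS

### A. Definition

Let $\hat H_0$ and $\hat V$ be independent matrices from the GOE ($\nu=1$), GUE ($\nu=2$), or GSE ($\nu=4$). The unit of energy is chosen so that the distinct levels $E_1<\dots<E_N$ of $\hat H_0$ have the density

$$
{\cal P}(E)\propto\prod_{k<l}|E_k-E_l|^\nu\,{\rm e}^{-\nu\sum_kE_k^2/2}.\tag{1}
$$

The half-width of the band is then $E_{\rm b}=\sqrt{2N}$.

The correlation function is $C(t)={\rm tr}\,\hat\rho_0\hat V(0)\hat V(t)$, where $\hat\rho_0$ is the canonical state at inverse temperature $\beta\ge0$. Let $\hat\Pi_k$ be the spectral projectors of $\hat H_0$. Let $w_{kl}$ be ${\rm tr}\,\hat\Pi_k\hat V\hat\Pi_l\hat V$ divided by its mean value for $k\neq l$. Then

$$
X(t)\equiv\frac{{\rm Re}\,C(t)}{v}=\sum_{k,l}p_k\,w_{kl}\cos[(E_k-E_l)t],\qquad p_k=\frac{{\rm e}^{-\beta E_k}}{\sum_l{\rm e}^{-\beta E_l}},\tag{2}
$$

with a constant $v$. For the GOE and GUE, $v=1/(2a_V)$ in the notation of Ref. [1].

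Since the law of $\hat V$ is invariant, the $w_{kl}$ with $k\le l$ are independent of each other and of the levels. For $k\ne l$, $\nu w_{kl}$ is a chi-square variable with $\nu$ degrees of freedom. We write

$$
w_{kl}=1+sJ_{kl},\qquad s=\sqrt{2/\nu},
$$

so that $J_{kl}$ has mean zero and variance one, and we set $J_{kk}=0$. The diagonal terms $w_{kk}$ have mean $s^2$, and $X(0)/N\to1$.

The depth of a negative fluctuation, the fraction of time spent beyond the depth $x$, and the first-passage time are defined by

$$
Y(t)=-\frac{X(t)}{s\sqrt N},\qquad F(x)=\lim_{{\mathscr T}\to\infty}\frac1{\mathscr T}\int_0^{\mathscr T}{\bf 1}_{Y(t)\ge x}\,dt,\qquad t_x=\inf\{t\ge0:Y(t)\ge x\}.\tag{3}
$$

The temperature may depend on $N$. We assume throughout that the following limit exists and is finite:

$$
\eta=\lim_{N\to\infty}\frac{\sqrt N\,\chi^2}{4s},\qquad \chi=\frac{\beta E_{\rm b}}2.\tag{4}
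$$

Thus $\eta=0$ means $\beta E_{\rm b}=o(N^{-1/4})$.

### B. The correlation function in terms of the phases

$X$ and $Y$ depend on time only through the phases $\theta_k=E_kt$, and we regard them as functions on the torus $\mathbb T^N$. The levels are almost surely rationally independent. By Weyl's theorem, $\sup_tY=\max_\theta Y$ and $F(x)=\mu(Y\ge x)$, where $\mu$ is the uniform probability measure.

Let $z_k={\rm e}^{{\rm i}\theta_k}$. Let $\xi_1>\dots>\xi_N$ be the quantiles of the semicircle law on $[-2,2]$, chosen symmetrically about zero. We define

$$
h=-\frac{2}{N^{3/2}}\sum_{k<l}J_{kl}\cos(\theta_k-\theta_l),\qquad m=\frac1N\sum_kz_k,\qquad M=\frac1N\sum_k\xi_kz_k,\tag{5}
$$

$$
G=h+\eta|M|^2,\qquad m_\chi=m+\frac\chi2M.\tag{6}
$$

None of these functions depends on the levels.

**Lemma 1.** *For each $\varepsilon>0$, the following holds w.h.p. for all $\theta$: $Y\le G+\varepsilon$, and $Y\ge G-\varepsilon$ whenever $|m_\chi|\le2N^{-1/3}$.*

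*Proof.* W.h.p., $\|J\|\le3\sqrt N$ and $\max|E_k|\le1.1E_{\rm b}$, and the levels follow the semicircle law [8]. Write $Np_k=1+\chi\tilde\xi_k$, with $\tilde\xi=\xi$ if $\beta=0$. Since $\chi\to0$, expanding the Boltzmann weights gives $\max|\tilde\xi_k|\le3$ and $N^{-1}\sum(\tilde\xi_k-\xi_k)^2\to0$. Hence $\tilde M=N^{-1}\sum\tilde\xi_kz_k$ equals $M+o(1)$ uniformly in $\theta$.

Inserting $w_{kl}=1+sJ_{kl}$ into Eq. (2) and completing a square, we obtain

$$
X=N\Big|m+\frac\chi2\tilde M\Big|^2-\frac{N\chi^2}4|\tilde M|^2-s\sqrt N\,h+O(1+\chi\|J\|).\tag{7}
$$

The error is $O(N^{1/4})$. The first term is non-negative, and it is $o(\sqrt N)$ when $|m_\chi|\le2N^{-1/3}$. Dividing by $-s\sqrt N$ gives the lemma. ∎

From now on we work on the event $\|J\|\le3\sqrt N$. Since $h=-N^{-3/2}z^\dagger Jz$, we have $|h|\le3$ and

$$
|h(\theta)-h(\theta')|+|G(\theta)-G(\theta')|\le K\,\|z-z'\|_2/\sqrt N.\tag{8}
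$$

## III. THE PLANAR SPIN GLASS

### A. Definition and generalities

The function $-Nh$ is the Hamiltonian of the Sherrington-Kirkpatrick model with planar spins $\sigma_k=(\cos\theta_k,\sin\theta_k)$ [9]. Its covariance is

$$
N^2\,\mathbb E\,h(\theta)h(\theta')=Nc(\theta,\theta')-2,\qquad c=|q_-|^2+|q_+|^2,\qquad q_\pm=\frac1N\sum_k{\rm e}^{{\rm i}(\theta_k\pm\theta'_k)}.\tag{9}
$$

In particular, $c(\theta,\theta)=1+u^2$ with $u=|N^{-1}\sum z_k^2|$. The self-overlap matrix $N^{-1}\sum\sigma_k\sigma_k^{\rm T}$ has the eigenvalues $(1\pm u)/2$.

For a non-random finite measure $\rho$ on the torus and $\lambda\ge0$, let

$$
\Lambda_\rho(\lambda)=\frac1N\ln\int{\rm e}^{\lambda Nh}\,d\rho.\tag{10}
$$

Let $\phi_\rho(\lambda)$ be its expectation when the $J_{kl}$ are replaced with standard Gaussian variables. The auxiliary inverse temperature $\lambda$ is unrelated to $\beta$.

The Parisi functional is defined as follows. Let $D_u={\rm diag}(\frac{1+u}2,\frac{1-u}2)$. Take:

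- symmetric $2\times2$ matrices $L$ and $0=\gamma_0\le\gamma_1\le\dots\le\gamma_n=D_u$;
- numbers $0\le\kappa_0\le\dots\le\kappa_{n-1}\le1$;
- independent centred Gaussian vectors ${\bf g}_j$ of covariance $\gamma_j-\gamma_{j-1}$.

Set

$$
\Phi_n=\ln\int\frac{d\theta}{2\pi}\exp\Big(2\lambda\,\sigma\cdot\sum_j{\bf g}_j+\sigma\cdot L\sigma\Big),\qquad \Phi_j=\frac1{\kappa_j}\ln\mathbb E_{{\bf g}_{j+1}}{\rm e}^{\kappa_j\Phi_{j+1}},
$$

where the last expression is a plain expectation if $\kappa_j=0$. Taking the infimum over all these choices, define

$$
f_u(\lambda)=\inf\Big[\Phi_0-{\rm tr}(LD_u)-\lambda^2\sum_{j=0}^{n-1}\kappa_j\,{\rm tr}(\gamma_{j+1}^2-\gamma_j^2)\Big].\tag{11}
$$

We use the following result of Panchenko (Ref. [7], Theorems 1 and 2 and Lemma 2).

**Parisi formula.** *Let $\rho$ be the restriction of $\mu$ to the configurations whose self-overlap matrix is within $\varepsilon$ of a given matrix with eigenvalues $(1\pm u)/2$. Then both $\liminf_N\phi_\rho(\lambda)$ and $\limsup_N\phi_\rho(\lambda)$ tend to $f_u(\lambda)$ as $\varepsilon\to0$. Moreover, $\phi_\mu(\lambda)\to f(\lambda)\equiv\sup_uf_u(\lambda)$.*

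It follows that $f_u(\lambda)$ is convex in $\lambda$ and upper semicontinuous in $u$. We may therefore define

$$
e_*=\lim_{\lambda\to\infty}\frac{f(\lambda)}\lambda,\qquad \Gamma_u(x)=\sup_{\lambda\ge0}\,[\lambda x-f_u(\lambda)],\qquad \Gamma(x)=\min_{0\le u\le1}\Gamma_u(x).\tag{12}
$$

### B. Ground state and rate function

**Proposition 1.**

(a) *$\max_\theta h\to e_*$, and $\pi/2\le e_*\le\sqrt\pi$.*

(b) *$\Gamma$ is finite and continuous on $(0,e_*)$. For $x$ in this interval and any $\delta>0$, both $N^{-1}\ln\mu(h\ge x)$ and $N^{-1}\ln\mu(h\ge x,|m|\le\delta)$ tend to $-\Gamma(x)$.*

(c) *$\Gamma(x)=x^2/2$ for $0<x\le1$, and $\Gamma(x)>x^2/2$ for $1<x<e_*$.*

Parts (a) and (b) are proved in Appendix B and part (c) in Appendix C. The threshold $x=1$ corresponds to the spin-glass transition found by the replica method in Ref. [9].

## IV. THE INFINITE-TEMPERATURE REGIME

### A. Typical fluctuations

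At $\beta=0$, Eq. (2) reads exactly

$$
X=N|m|^2-s\sqrt N\,h+\frac1N\sum_kw_{kk}-1.
$$

Take two independent uniform configurations. Their quantities $u$ and $q_\pm$ tend to zero. Given the phases, the two values of $\sqrt N\,h$ thus converge to independent standard Gaussian variables, by Eq. (9) and Lyapunov's theorem. The two values of $N|m|^2$ converge to independent unit exponential variables.

The first two moments of the time average of any bounded continuous function of $X$ therefore converge, and its variance tends to zero. Hence the time distribution of $X$ in an individual system tends to the law of

$$
{\cal E}+s\,\zeta+s^2-1,\tag{13}
$$

where ${\cal E}$ is unit exponential and $\zeta$ is an independent standard Gaussian variable.

For the GOE, this law has the positive tail ${\rm e}^{2-X}$. The exponent is that of Ref. [1], and the amplitude is larger by a factor ${\rm e}$. The negative tail has the Gaussian exponent $X^2/(2s^2)$. We now determine how far this exponent extends.

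### B. The lower bound and the negative tail

**Theorem 1.** *Suppose that $\beta E_{\rm b}=o(N^{-1/4})$. Then*

$$
\sqrt{\frac{\nu N}2}\;\inf_{t\ge0}\frac{{\rm Re}\,C(t)}{C(0)}\to-e_*,\qquad\text{and}\qquad \frac1N\ln F(x)\to-\Gamma(x)\quad\text{for }0<x<e_*.\tag{14}
$$

*Proof.* Here $G=h$. By Lemma 1, w.h.p. $\sup Y\le\max h+\varepsilon$ and $F(x)\le\mu(h\ge x-\varepsilon)$.

Conversely, Lemma 4 of Appendix A shows that a small magnetisation can be cancelled at little cost in energy and entropy. Together with Lemma 1, it gives w.h.p.

$$
F(x)\ge{\rm e}^{-K\delta N}\,\mu\big(h\ge x+\varepsilon+K\sqrt\delta,\ |m|\le\delta\big).
$$

We apply Proposition 1(b) and let $\varepsilon,\delta\to0$ to obtain the second limit.

In particular, $F(x)>0$ w.h.p. for every $x<e_*$. With Proposition 1(a), this yields $\sup Y\to e_*$. Since $X(0)/N\to1$, this is the first limit. ∎

The correlation function thus has a lower edge, which the limit law (13) does not reveal. The symmetry class affects it only through the factor $\sqrt{2/\nu}$.

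### C. The first-passage time

Weyl's theorem does not say when a rare configuration is first visited. This depends on the randomness of the levels, which is exploited in Lemma 6 of Appendix D.

**Theorem 2.** *Suppose that $\beta E_{\rm b}=o(N^{-1/4})$ and $0<x<e_*$. Then $N^{-1}\ln t_x\to\Gamma(x)$.*

*Proof.* Fix $\varepsilon>0$. For small $\delta>0$, Proposition 1(b) and Lemma 4 show that the set

$$
A=\{h\ge x+\delta,\ |m_\chi|\le N^{-1/3}\}
$$

has measure at least ${\rm e}^{-N[\Gamma(x)+\varepsilon]}$ w.h.p. This set is independent of the levels. By Lemma 6(b), the trajectory comes within $2\pi/N$ of it by the time $4N^{10}{\rm e}^{N[\Gamma(x)+\varepsilon]}$. At that moment, $Y\ge x$ by Lemma 1 and Eq. (8).

For the lower bound, consider the times that are multiples of $N^{-2}$. W.h.p. $\max|E_k|\le N$, so the phases move by at most $1/N$ from one such time to the next. If $Y(t)\ge x$, Lemma 1 and Eq. (8) put the nearest grid point in the set $A'=\{h\ge x-\delta\}$. For small $\delta$, we have $\mu(A')\le{\rm e}^{-N[\Gamma(x)-\varepsilon]}$ w.h.p.

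For grid times below $N^8$, we condition on the levels. The variable $Nh$ is a sum of independent subexponential terms, with coefficients at most $2/\sqrt N$. Bernstein's inequality bounds the probability of $h\ge x-\delta$ by ${\rm e}^{-N/K}$ at each of these $N^{10}$ times.

For grid times between $N^8$ and ${\rm e}^{N[\Gamma(x)-2\varepsilon]}$, we condition on $J$. By Lemma 6(a), the probability of a visit to $A'$ is at most $KN^2{\rm e}^{-\varepsilon N}+o(1)$. Hence $t_x\ge{\rm e}^{N[\Gamma(x)-2\varepsilon]}$ w.h.p. ∎

With Proposition 1(c), this gives the law of the records:

$$
\max_{t\le{\rm e}^{aN}}Y(t)\to\sqrt{2a}\qquad\text{for }0<a\le\tfrac12.\tag{15}
$$

For $a>1/2$, the maximum stays below $\sqrt{2a}$ by a fixed margin w.h.p. In all three classes, the records thus grow like those of independent Gaussian samples until the time ${\rm e}^{N/2+o(N)}$, and fall behind them afterwards.

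## V. THE FINITE-TEMPERATURE REGIME

For $\eta>0$, the Boltzmann weights add the term $\eta|M|^2$ to the energy in Eq. (6). This is a ferromagnetic coupling, which favours opposite phases in the lower and upper halves of the band. It competes with the spin glass.

**Theorem 3.** *Let $0\le\eta<\infty$ in Eq. (4).*

(a) *If $0<x<1$ and $\eta x<1$, then $N^{-1}\ln F(x)\to-x^2/2$.*

(b) *If $x>1$ and $x^2+\eta x<2$, then $F(x)\le{\rm e}^{-N(x^2/2+\varepsilon)}$ w.h.p. for some $\varepsilon>0$.*

(c) *If $1/\eta<x<1$, then $F(x)\ge{\rm e}^{-N(x^2/2-\varepsilon)}$ w.h.p. for some $\varepsilon>0$.*

(d) *With $\eta'=64\eta/(9\pi^2)$, we have $\max(e_*,\eta')-o(1)\le\sup_tY\le e_*+\eta'+o(1)$.*

*Proof.* For Gaussian couplings, Eq. (9) gives

$$
\mathbb E\,{\rm e}^{xNG}\le\exp\big[N(x^2/2+x^2u^2/2+x\eta|M|^2)\big].\tag{16}
$$

Bounds on $N^{-1}\ln\int{\rm e}^{xNG}d\mu$ obtained in this way carry over to the actual couplings by Lemma 2, applied to the measure ${\rm e}^{x\eta N|M|^2}\mu$ or its restrictions.

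(a) Equations (16) and (C1) give $N^{-1}\ln\int{\rm e}^{xNG}d\mu\le x^2/2+o(1)$. Markov's inequality and Lemma 1 give the upper bound on $F$. The lower bound follows from Lemma 5 with $r=0$, together with Lemmas 4 and 1.

(b) Choose $a>x\eta$ with $a+x^2<2$. By Eqs. (16) and (C1), the region $|M|\ge\delta$ contributes at most $x^2/2-(a-x\eta)\delta^2+o(1)$ to $N^{-1}\ln\int{\rm e}^{xNG}d\mu$. The region $|M|<\delta$ contributes at most $f(x)+x\eta\delta^2+o(1)$. Since $1<x<\sqrt2$, we have $f(x)<x^2/2$ by Appendix C 3. For small $\delta$, both contributions are strictly below $x^2/2$. We conclude as in (a).

(c) Apply Lemma 5 with $y$ slightly above $x-\eta r^2$, and then Lemmas 4 and 1. Up to an arbitrarily small error, $-N^{-1}\ln F(x)$ is at most

$$
\tfrac12(x-\eta r^2)^2+r^2+Kr^4=\tfrac12x^2-(\eta x-1)r^2+O(r^4).
$$

This is smaller than $x^2/2$ for small $r>0$.

(d) We have $|M|\le N^{-1}\sum|\xi_k|\to8/(3\pi)$, which gives the upper bound. For the lower bounds, apply Lemmas 4 and 1 to two sets. The first is $\{h\ge e_*-\delta,\ |m|\le\delta\}$. The second is a small box around the configuration $z_k={\rm sgn}\,\xi_k$, where $m\to0$, $h\to0$, and $|M|\to8/(3\pi)$. ∎

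Parts (b) and (c) show that the Gaussian range in (a) is sharp for every $\eta\neq1$. Parts (c) and (d) show that the condition $\beta E_{\rm b}=o(N^{-1/4})$ in Theorem 1 cannot be weakened to $O(N^{-1/4})$. The way in which the Gaussian law breaks down changes at $\eta=1$, that is, at

$$
\beta E_{\rm b}=4\Big(\frac{2}{\nu N}\Big)^{1/4}.\tag{17}
$$

## VI. CONCLUSION AND PERSPECTIVES

For independent Gaussian matrices with $\beta E_{\rm b}=o(N^{-1/4})$, we have determined how negative the real part of the correlation function can become, how often, and how soon. All three answers are given by the planar Sherrington-Kirkpatrick model. The Gaussian law of the negative tail is exact on the exponential scale down to ${\rm Re}\,C/C(0)=-\sqrt{2/(\nu N)}$, and no further. The tail ends at $e_*$ times this value, with $1.57<e_*<1.78$. On the temperature scale (17), a ferromagnetic instability takes over from the spin-glass one.

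For $\eta>0$, we have obtained only inequalities beyond the Gaussian threshold, and not the full rate function. Lower temperatures and the imaginary part of the correlation function have not been treated. Another open question is whether these results extend to local operators in many-body systems, whose matrix elements are correlated.

## Appendix A: General estimates

The first lemma is the usual universality argument for spin glasses [10].

**Lemma 2.** *For the actual couplings and for Gaussian ones, $\mathbb E|\Lambda_\rho(\lambda)-\phi_\rho(\lambda)|^2\le K/N$, uniformly in $\rho$ and in bounded $\lambda$.*

*Proof.* The first and third derivatives of $\Lambda_\rho$ with respect to one coupling are $O(N^{-3/2})$ and $O(N^{-5/2})$. The Efron-Stein inequality bounds the variance by $K/N$. Replacing the couplings one at a time with Gaussian variables changes the mean by $O(N^2N^{-5/2})$, because the first two moments agree. ∎

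**Lemma 3.** *Let $0<\tau\le\lambda$. Suppose that $|\Lambda_\rho-\psi|\le\tau^2$ at the points $\lambda$ and $\lambda\pm\tau$, for some function $\psi$. Let $d_\pm=\pm[\psi(\lambda\pm\tau)-\psi(\lambda)]/\tau\pm3\tau$. Then*

$$
\rho(h\ge d_-)\ge\big(1-2{\rm e}^{-N\tau^2}\big)\exp\big\{N[\psi(\lambda)-\tau^2-\lambda d_+]\big\}.
$$

*Proof.* Consider the probability measure proportional to ${\rm e}^{\lambda Nh}\rho$. By Markov's inequality applied to ${\rm e}^{\pm\tau Nh}$, each of the events $h>d_+$ and $h<d_-$ has probability at most ${\rm e}^{-N\tau^2}$. On the rest of the torus, ${\rm e}^{\lambda Nh}\le{\rm e}^{\lambda Nd_+}$. ∎

The next lemma plays the same role as the rebalancing of spin configurations in the theory of graph bisection [11].

**Lemma 4.** *Let $0<\delta<1/16$. For large $N$ and all $x$, with $K$ independent of $\delta$,*

$$
\mu\big(G\ge x-K\sqrt\delta,\ |m_\chi|\le N^{-1/3}\big)\ge{\rm e}^{-K\delta N}\,\mu\big(G\ge x,\ |m|\le\delta\big).
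$$

*Proof.* Let $A$ be the set on the right-hand side and $n=\lceil8\delta N\rceil$. Fix $\theta$ and draw a random set $S$ of $n$ sites. By Chebyshev's inequality, $|\sum_{k\in S}z_k-nm|\le2\sqrt n$ with probability at least $3/4$. Hence there is one set $S$ for which this inequality holds on a subset $A_1\subset A$ with $\mu(A_1)\ge\mu(A)/2$.

Write $Nm_\chi=\sum b_kz_k$ with $b_k=1+\chi\xi_k/2\in[1/2,2]$. On $A_1$ and for large $N$,

$$
\Big|\sum_{k\notin S}b_kz_k\Big|\le\delta N+2\sqrt n+\chi N\le2\delta N.
$$

The number $\alpha=-\sum_{k\notin S}b_kz_k/\sum_{k\in S}b_k$ therefore satisfies $|\alpha|\le1/2$.

Now redraw the phases in $S$ independently with the density $1+2\,{\rm Re}(\bar\alpha z)$. This density is at most $2$ and gives $z$ the mean $\alpha$. Then $m_\chi$ has mean zero and variance at most $4/N$, so $|m_\chi|\le N^{-1/3}$ with probability at least $1/2$. The corresponding set of phases in $S$ has uniform measure at least $2^{-n-1}$.

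Changing $n$ phases changes $G$ by at most $K\sqrt\delta$, by Eq. (8). Integrating over the other phases, we find that the left-hand side is at least $2^{-n-2}\mu(A)$. ∎

## Appendix B: Ground state and large deviations

### 1. The ground state

Consider a box of half-side $\delta$ around a maximum of $h$. Equation (8) gives

$$
\mu(h\ge\max h-K\delta)\ge(\delta/\pi)^N.\tag{B1}
$$

Hence $\max h-K\delta-\lambda^{-1}\ln(\pi/\delta)\le\Lambda_\mu(\lambda)/\lambda\le\max h$. We let $N\to\infty$ using Lemma 2, then $\lambda\to\infty$, and then $\delta\to0$. This shows that $\max h\to e_*$, for Gaussian couplings as well.

In Eq. (11), take $n=2$, $L=0$, $\kappa_0=0$, $\kappa_1=1$, and $\gamma_1={\rm diag}(\frac{q+u}2,\frac{q-u}2)$ with $u\le q\le1$. This gives the replica-symmetric bound of Guerra's type [12],

$$
f_u(\lambda)\le\tfrac12\lambda^2(1-q)^2+\mathbb E\ln I_0(2\lambda|{\bf g}_1|).\tag{B2}
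$$

For $q=1$, the right-hand side is at most $2\lambda\,\mathbb E|{\bf g}_1|$. This expectation is concave and even in $u$, and it equals $\sqrt\pi/2$ at $u=0$. Thus $e_*\le\sqrt\pi$.

For the lower bound, we round the leading eigenvectors, as is commonly done for Ising spins. Take Gaussian couplings and complete $-J$ to a GOE matrix $W$ by adding a diagonal. This shifts $h$ by a constant that tends to zero.

Let $a$ and $b$ be the two leading unit eigenvectors of $W$. Their eigenvalues are asymptotic to $2\sqrt N$. Set $z_k=(a_k+{\rm i}b_k)/|a_k+{\rm i}b_k|$. Since $(a,b)$ is a uniformly distributed orthonormal pair,

$$
|a\cdot z|^2+|b\cdot z|^2\ge\frac12\Big(\sum_k|a_k+{\rm i}b_k|\Big)^2=\frac{\pi N}4\,[1+o(1)].
$$

Given $a$, $b$, and the spectrum, the other eigenvectors are uniformly distributed. Their mean contribution to $z^\dagger Wz$ is $O(\sqrt N)$, since the other eigenvalues have a sum of that order. Hence $\liminf\mathbb E\max h\ge\pi/2$. The bound $|h|\le\|J\|/\sqrt N$ gives uniform integrability, so $e_*\ge\pi/2$.

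### 2. Differentiability of the free energy

Suppose that $f_u(0)$ is finite. Jensen's inequality gives $f_u(0)\le f_u(\lambda)\le f_u(0)+\lambda^2$, so $f_u$ is finite and $f_u'(0)=0$. Differentiability for $\lambda>0$ follows as in the Ising case [13].

Indeed, by the cascade representation (Ref. [7], Sec. 2), $\Phi_0=\mathbb E\ln\int{\rm e}^{2\lambda U}d\varpi$. Here $U$ is a centred Gaussian process of variance at most one, and $\varpi$ is an independent random measure. Neither depends on $\lambda$. Denoting Gibbs averages by $\langle\cdot\rangle$, two Gaussian integrations by parts give

$$
\partial_\lambda^2\Phi_0\le4\,\mathbb E\langle U^2\rangle\le K(1+\lambda^2),
$$

with $K$ independent of the parameters in Eq. (11). The last term of Eq. (11) is concave in $\lambda$. The infimum $f_u$ is therefore locally semiconcave. Since it is also convex, it is continuously differentiable.

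### 3. Upper and lower bounds

Let $\Gamma_-<\Gamma(x)$. For every self-overlap matrix, there is a $\lambda$ with $\lambda x-f_u(\lambda)>\Gamma_-$. By the Parisi formula, Lemma 2, and Markov's inequality, this matrix has a neighbourhood in which the set $\{h\ge x\}$ has measure at most ${\rm e}^{-N\Gamma_-}$ w.h.p. Finitely many such neighbourhoods cover all self-overlap matrices. Therefore, w.h.p.,

$$
\mu(h\ge x)\le K{\rm e}^{-N\Gamma_-}.\tag{B3}
$$

Comparison with Eq. (B1) shows that $\Gamma(x)<\infty$ for $x<e_*$.

Next, the constraint $|m|\le\delta$ can be added to the Parisi formula. For Gaussian couplings, changing the signs of $z_k$ and of all $J_{kl}$ at a site $k$ preserves $h$, the self-overlap, and the law of $J$. Hence $\mathbb E\langle|m|^2\rangle=1/N$. The constraint thus changes $\Lambda_\rho$ by $o(1)$ in probability. By Lemma 2, it changes $\phi_\rho$ by $o(1)$.

Let $0<x<x'<e_*$, and let $u$ attain the minimum in $\Gamma(x')$. Since $\Gamma_u(x')$ is finite, $f_u(0)$ is finite and $\sup f_u'\ge x'$. Hence $f_u'(\lambda)=(x+x')/2$ for some $\lambda>0$.

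We apply Lemma 3 with $\psi=f_u$ and small $\tau$. The measure $\rho$ is $\mu$ restricted to $|m|\le\delta$ and to a sufficiently small neighbourhood of $D_u$. As $\tau\to0$, $d_\pm$ tend to $(x+x')/2$. Since $\Gamma_u$ is non-decreasing, we obtain w.h.p., for every $\varepsilon>0$,

$$
\mu(h\ge x,\ |m|\le\delta)\ge{\rm e}^{-N[\Gamma(x')+\varepsilon]}.\tag{B4}
$$

Proposition 1(b) follows from Eqs. (B3) and (B4) once $\Gamma$ is known to be continuous.

### 4. Continuity of the rate function

Since $\Gamma$ is deterministic, we may use Gaussian couplings. Let ${\cal H}=Nh$ and $B=\{|\nabla{\cal H}|^2\le\epsilon N\}$. We first show that, for any $K_1$, there is an $\epsilon>0$ with $\mu(B)\le{\rm e}^{-K_1N}$ w.h.p.

At fixed $\theta$, the Gaussian vector $\nabla{\cal H}$ has the covariance

$$
\frac4N\Big[\delta_{kl}\sum_j\sin^2(\theta_k-\theta_j)-\sin^2(\theta_k-\theta_l)\Big].
$$

The first term is diagonal, with entries at least $2(1-u)$. The second has rank at most three. At least $N-3$ eigenvalues are thus at least $2(1-u)$, and so

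$$
\mathbb P(\theta\in B)\le[K\epsilon/(1-u)]^{(N-3)/2}.
$$

By Cramér's theorem, $\mu(u>1-\delta)$ decays at an exponential rate that diverges as $\delta\to0$. Choosing $\delta$ and then $\epsilon$, and using Markov's inequality, proves the claim.

Now let $Q(a)=\int({\cal H}-a)_+\,d\mu$. The Laplacian on the torus satisfies $\Delta{\cal H}=-2{\cal H}$. Integration by parts gives

$$
\int_{{\cal H}>a}|\nabla{\cal H}|^2d\mu=2\int{\cal H}\,({\cal H}-a)_+\,d\mu\le6NQ(a).
$$

Consequently, $-Q'(a)=\mu({\cal H}>a)\le6Q(a)/\epsilon+\mu(B)$.

Fix $x_1<e_*$. By Eq. (B1) and the claim, we can choose $\epsilon<1$ so that $\mu(B)\le Q(Nx_1)$ w.h.p. For $0<x<x'<x_1$, the differential inequality then gives

$$
Q(Nx')\ge Q(Nx)\,{\rm e}^{-7N(x'-x)/\epsilon}.
$$

We also have $Q(Nx')\le3N\mu(h\ge x')$ and $Q(Nx)\ge N\delta\,\mu(h\ge x+\delta)$. With Eqs. (B3) and (B4), it follows that

$$
\Gamma(x')\le\Gamma(x+2\delta)+7(x'-x)/\epsilon
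$$

for all small $\delta>0$. As $\Gamma$ is non-decreasing, it is Lipschitz on $(0,x_1)$. This completes the proof of Proposition 1(b).

## Appendix C: The Gaussian range and its threshold

### 1. Exponential moments

We use the identity ${\rm e}^{|\omega|^2}=\mathbb E\,{\rm e}^{2{\rm Re}(\bar g\omega)}$, where $g$ is a standard complex Gaussian variable. We also use the Lebedev-Milin inequality [14] in the form

$$
\int\frac{d\theta}{2\pi}\exp\big[2\,{\rm Re}(\bar\alpha_1{\rm e}^{{\rm i}\theta}+\bar\alpha_2{\rm e}^{2{\rm i}\theta})\big]\le\exp\big(|\alpha_1|^2+2|\alpha_2|^2\big).
$$

For $b<1$, we linearise the squares and apply this inequality at each site. This gives

$$
\int{\rm e}^{bN(|M|^2+u^2/2)}d\mu\le\mathbb E\exp\Big(b|g_1|^2\frac1N\sum_k\xi_k^2+b|g_2|^2\Big)\le K.
$$

In the same way, using only one harmonic, $\int{\rm e}^{bNu^2}d\mu\le(1-b)^{-1}$. Hölder's inequality between these two bounds yields

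$$
\int{\rm e}^{N(a|M|^2+a'u^2/2)}d\mu\le K\qquad\text{if }0\le a<1,\ a'\ge0,\ a+a'<2.\tag{C1}
$$

The case $a=0$, together with Eq. (9) and Jensen's inequality, gives

$$
f_u(\lambda)\le\tfrac12\lambda^2(1+u^2)-u^2,\qquad \Gamma_u(x)\ge\frac{x^2}{2(1+u^2)}+u^2.\tag{C2}
$$

We shall also need the bound $I_1(y)/I_0(y)\le y/\sqrt{4+y^2}$ of Amos [15]. It implies

$$
\frac{I_1(2y)}{I_0(2y)}\le y,\qquad \ln I_0(2\sqrt y)\le2\sqrt{1+y}-2\le y.\tag{C3}
$$

### 2. Below the threshold

The proof of the next lemma uses the quadratic replica coupling of Guerra and Toninelli [16].

**Lemma 5.** *Let $y_0<1$. There are constants $K$ and $r_0>0$ such that, for $0<y\le y_0$, $0\le r\le r_0$, and every $\delta>0$, w.h.p.*

$$
\mu\big(h\ge y,\ |M|\ge r-\delta,\ |m|\le\delta\big)\ge\exp\big[-N(y^2/2+r^2+Kr^4+\delta)\big].
$$

*Proof.* Let $\mu_r$ have the density $\prod_k(1+2r\xi_k\cos\theta_k)$ with respect to $\mu$, where $r\le1/8$. Under $\mu_r$, the law of large numbers gives $M\to r$, $m\to0$, and $u\to0$. It also shows that $N^{-1}\ln(d\mu_r/d\mu)$ converges to $r^2+O(r^4)$.

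Let $\rho$ be $\mu_r$ conditioned on these four quantities being within $\tau$ of their limits, with $\tau$ small. Then $\rho\le2\mu_r$ for large $N$. Put $\kappa=r^4+\tau$. It suffices to prove that $\rho(h\ge y)\ge\exp[-N(y^2/2+K\kappa)]$ w.h.p.

Fix $y_0<\lambda_0<1$ and $\lambda_0^2<a<1$. We first show that

$$
\iint{\rm e}^{aNc}\,d\rho\,d\rho\le K{\rm e}^{KNr^4}.\tag{C4}
$$

Replace $\rho$ with $2\mu_r$ and linearise $|q_\pm|^2$ with two complex Gaussian variables $g_\pm$. At each site, the exponential depends only on $\varphi_\pm=\theta\pm\theta'$, which are independent and uniform under $\mu\otimes\mu$. Averaging over the simultaneous shift of $\theta$ and $\theta'$ by $\pi$ turns the product of the two densities into $1+2r^2\xi_k^2(\cos\varphi_++\cos\varphi_-)$.

By Eq. (C3), the integral at one site is at most $\prod_\pm\exp(|\alpha_\pm|^2+8r^2|\alpha_\pm|)$, where $\alpha_\pm=\sqrt{a/N}\,g_\pm$. The product over all sites is at most $\prod_\pm\exp(a|g_\pm|^2+8r^2\sqrt{aN}\,|g_\pm|)$. Since $a<1$, its expectation obeys Eq. (C4).

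For Gaussian couplings, integration by parts gives

$$
\phi_\rho'(\lambda)=\lambda\,\mathbb E\langle1+u^2-c\rangle,
$$

where $c$ refers to two independent replicas. Let $\lambda\le\lambda_0$ and $b=a-\lambda_0^2$. Jensen's inequality, applied to the Gibbs average and then to the disorder, gives for large $N$

$$
b\,\mathbb E\langle c\rangle\le\frac1N\ln\iint\mathbb E\,{\rm e}^{\lambda N[h(\theta)+h(\theta')]+bNc}\,d\rho\,d\rho-2\phi_\rho\le\lambda^2+K\kappa-2\phi_\rho.
$$

Thus $R=\lambda^2/2-\phi_\rho$ satisfies $R(0)=0$ and $R'\le(2\lambda/b)(R+K\kappa)$. Grönwall's lemma gives $R\le K\kappa$. It follows that $\mathbb E\langle c\rangle\le K\kappa$, and hence that $|\phi_\rho'(\lambda)-\lambda|\le K\kappa$ on $[0,\lambda_0]$.

We now apply Lemmas 2 and 3 with $\psi=\phi_\rho$ and $\lambda=y+K'\kappa$. For a sufficiently large constant $K'$ and small $\kappa$, we have $y\le d_-\le d_+\le y+K\kappa$. The required bound follows. ∎

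For $x<1$, Lemma 5 with $r=0$ and Eq. (B3) give $\Gamma(x)\le x^2/2$. Equation (C2) gives the reverse inequality. The value at $x=1$ follows by continuity.

### 3. Above the threshold

Let $1<x<e_*$, so that $x^2<\pi$. The minimum in Eq. (12) is attained, so it suffices to prove $\Gamma_u(x)>x^2/2$ for each $u$. This holds in particular if $f_u(x)<x^2/2$. We distinguish three cases.

*Case $u=0$.* We use $\ln I_0(2\sqrt y)=y-y^2/4+O(y^3)$ in Eq. (B2), where $|{\bf g}_1|^2$ is exponential with mean $q$. This gives

$$
f_0(x)\le\tfrac12x^2-\tfrac12x^2(x^2-1)q^2+O(q^3),
$$

which is smaller than $x^2/2$ for small $q>0$.

*Case $u>0$ and $x^2<2(1+u^2)$.* The claim follows from the second inequality in Eq. (C2).

*Case $u>0$ and $x^2\ge2(1+u^2)$.* Here $b\equiv u/2<0.38$. Take $q=u$ in Eq. (B2) and use Eq. (C3). With $a=x^2u$ and a standard Gaussian variable $\zeta$,

$$
f_u(x)\le\tfrac12x^2-a(1-b)+2\,\mathbb E\sqrt{1+a\zeta^2}-2.
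$$

We must show that the last two terms sum to less than $a(1-b)$. Their sum is concave in $a$ and vanishes at $a=0$. It is therefore enough to treat the smallest allowed value, $a=4b(1+4b^2)$.

For this value, put $p=a(1-b)=4b[1-b(1-2b)^2]$, so that $100b/27\le p\le1.52$. The Cauchy-Schwarz inequality with the weights ${\rm e}^{\pm b\zeta^2/2}$ gives

$$
\Big(\mathbb E\sqrt{1+a\zeta^2}\Big)^2\le(1-b^2)^{-1/2}+p\,(1-b^2)^{-3/2}\le1+p+(0.57+1.83p)\,b^2.
$$

The second inequality uses convexity in $b^2$ on the interval $b\le0.38$. The last term is at most $3.36b^2$, whereas $p^2/4\ge3.42b^2$. Hence $\mathbb E\sqrt{1+a\zeta^2}<1+p/2$, as required. This completes the proof of Proposition 1(c).

Finally, let $1<x<\sqrt2$. The first case and the first inequality in Eq. (C2) give $f_u(x)<x^2/2$ for every $u$. Upper semicontinuity then gives $f(x)<x^2/2$, as used in Theorem 3(b).

## Appendix D: Equidistribution of the phases

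Let ${\cal G}$ be the event that $\max|E_k|\le N$ and that all spacings are at least $N^{-4}$.

**Lemma 6.** *The event ${\cal G}$ holds w.h.p. Moreover, uniformly over non-random sets $A\subset\mathbb T^N$:*

(a) *$\mathbb P({\cal G},\ tE\in A)\le2\mu(A)$ for all $t\ge N^8$ and large $N$.*

(b) *If $\mu(A)>0$, then w.h.p. there is a time $t\le4N^{10}/\mu(A)$ at which $tE$ is within $2\pi/N$ of $A$ in the maximum norm.*

*Proof.* Consider the event that $\max|E_j|\le N$ and $E_{k+1}-E_k<N^{-4}$. Shift $E_{k+1},\dots,E_N$ by $jN^{-4}$, with $0\le j<N^2$. The $N^2$ images of the event are disjoint. Each shift increases the product in Eq. (1) and changes the Gaussian factor by a bounded ratio. The event thus has probability at most $KN^{-2}$. Summing over $k$ shows that ${\cal G}$ holds w.h.p.

Divide $\mathbb R^N$ into cubes of side $2\pi/t$. On a cube that meets ${\cal G}$, we have $|\partial_k\ln{\cal P}|\le KN^5$. For $t\ge N^8$, the density is thus constant on the cube up to a factor $1+O(N^{-2})$. Multiplication by $t$ maps each cube onto the torus. This proves (a). It also shows that $\varphi=N^8E$ modulo $2\pi$ is within $o(1)$ of the uniform law in total variation.

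For (b), we may therefore take $\varphi$ to be uniform. Let $n=\lceil N/\mu(A)\rceil$ and $\ell=Nn$. Write $\varphi=\alpha+\alpha'/\ell$, where $\alpha$ and $\alpha'$ are independent and uniform on $[0,2\pi)^N$. For $1\le j\le n$,

$$
(\ell+j)\varphi=[\alpha'+(\ell+j)\alpha]+j\alpha'/\ell.
$$

The last term is at most $2\pi/N$ in each coordinate. The $n$ points in square brackets are uniform on the torus and pairwise independent. By Chebyshev's inequality, the probability that none of them lies in $A$ is at most $1/[n\mu(A)]\le1/N$. The corresponding times $(\ell+j)N^8$ do not exceed $4N^{10}/\mu(A)$. ∎
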